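# How Much Can a Set-Level Label Teach About a Single Instance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on labeled sets of images can give better instance features than copying each set's label to its members. The existing guarantee assumes this transfer through a Lipschitz condition. We ask how much a set-level label can force a feature map to keep about one instance. Suppose that a set consists of $a$ independent instances from a hidden source, the label has $K$ classes, and no source has density above $B$ times the average. For every $a\ge2$, we prove that coming within $\delta$ of the optimal cross-entropy takes $\Theta(KB^{a-1}\log B/\delta)$ bits per instance in the worst case, with absolute constants. For $a=1$, $O(K\log(1/\delta))$ bits always suffice. The lower bound comes from a model in which a single binary label satisfies an averaged Lipschitz condition, with an absolute constant, for exponentially many independent downstream tasks. We also prove that no population satisfies this condition uniformly in the set size. For binary attributes, we determine how the worst-case downstream error grows once the sets become too large.

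## 1 Introduction

Labels are often available for groups of images and not for the images themselves. In histopathology, the organ of origin is recorded for a whole slide, while the tissue shown in each patch is not. Zhang et al. (2024) proposed FACILE for this situation. It samples a few patches from a slide, applies one feature map to each, and trains a set-input head to predict the slide's label. The feature map is then reused for patch-level tasks.

Two of their findings call for an explanation. First, set-level pretraining outperforms the FSP-Patch baseline, which assigns the same labels to individual patches. Second, performance does not keep improving as the set size grows from 2 to 15. Their analysis addresses neither finding. Following Robinson et al. (2020), it assumes that a feature map with small pretraining loss is good downstream, and the set size does not appear in the resulting bound.

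It is not obvious why the assumption should hold. Suppose that an image has a thousand independent attributes and the coarse-grained label is binary. A patch-level model can solve its task by keeping one number, the conditional probability of the label. A set-level model may have to keep much more, because it encodes each patch without knowing which attributes the other patches will make relevant. We ask how much more, and at which set sizes.

**Our contribution** We answer this question for unrestricted feature maps and heads.

- We determine the largest number of bits that a set-level label can force, up to absolute constants in all four parameters (Theorem 3). From pairs onward, one more instance per set is worth as much as multiplying the number of classes by $B$.
- We exhibit a population in which the averaged Lipschitz condition can be proved for $D$ independent attributes (Theorem 7). Its constant is absolute at set size $1+\log_B(D/K)$. Well below that size, no population does better by more than a constant factor (Corollary 5).
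- We prove that the Lipschitz constants $L_a$ of every population satisfy $\sum_a 1/(aL_a)<\infty$, with a bound that can be attained (Theorem 6).
- For binary attributes and any labeling of the slides, we find the limiting worst-case downstream error as a function of the set size (Theorem 8).

## 2 Fine-Grained Information Forced by Coarse-Grained Labels

**Notation** A *population* is a distribution of pairs $(\Theta,W)$, where the *slide* $\Theta$ indexes a distribution $P_\Theta$ on a standard Borel space $\mathcal X$, and $W\in[K]$ is the coarse-grained label. Given $(\Theta,W)$, the input set $S=(X_1,\dots,X_a)$ consists of independent draws from $P_\Theta$. The law of one instance is $P=\mathbb E P_\Theta$.

A feature map $e$ may be randomized and is applied independently to each instance, giving $Z_l=e(X_l)$. It *uses $b$ bits* if it takes at most $2^b$ values. Entropies are in nats. With the best head, the cross-entropy loss of $e$ is $H(W\mid Z_1,\dots,Z_a)$. We write

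$$H_a=H(W\mid X_1,\dots,X_a),\qquad \Delta_a(e)=H(W\mid Z_1,\dots,Z_a)-H_a .$$

Thus $\Delta_a$ is the excess population loss of FACILE with cross-entropy pretraining, and $\Delta_1$ is that of FSP-Patch.

**Definition 1.** (Bounded population) A population is *$B$-bounded* if every slide has a density $p_\theta=dP_\theta/dP\le B$.

This says that one patch raises the probability of any slide by a factor of at most $B$. It does not restrict the number of slides or the dimension of $\mathcal X$.

### 2.1 The Landmark Algorithm

Our upper bound describes an instance by a random list of reference slides that could have produced it. The head intersects these lists.

> **Algorithm 1** Landmark feature map
>
> 1. **Input:** a $B$-bounded population and an integer $N$.
> 2. Draw landmarks $(\theta_i,w_i)_{i\le N}$ independently from the population.
> 3. **Feature map:** given $x$, put each $i$ on a list independently with probability $p_{\theta_i}(x)/B$. Output the list if it has at most $2N/B$ entries, and $\perp$ otherwise.
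> 4. **Head:** if any feature is $\perp$, predict the uniform distribution. Otherwise let $m_c$ count the landmarks with label $c$ that are on all $a$ lists, and predict class $c$ with probability proportional to $m_c+1$.

A landmark on all the lists is an exact sample from the posterior over slides. Apart from the overflow symbol, this is a Deep Set (Zaheer et al., 2017) with sparse binary features and minimum pooling.

### 2.2 Theoretical Analysis

**Definition 2.** (Forced bits) Let $b^*(a,K,B,\delta)$ be the least $b$ such that every $B$-bounded population with $K$ classes admits a $b$-bit feature map with $\Delta_a(e)\le\delta$.

For $a=1$ and $\delta\le1$, the usual quantization of the posterior $\pi(x)$ gives $b^*\le K\log_2(9/\delta)$. Indeed, the vector $(\lceil K\pi_c(x)/\delta\rceil)_c$ takes at most $(9/\delta)^K$ values, and its normalization is at least $\pi(x)/(1+\delta)$ in every coordinate. Our main theorem shows that sets behave very differently.

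**Theorem 3.** *For all integers $a,K,B\ge2$ and all $0<\delta\le10^{-4}$,*

$$10^{-5}\,\frac{KB^{a-1}\log_2B}{\delta}\;\le\; b^*(a,K,B,\delta)\;\le\;7\,\frac{KB^{a-1}\log_2B}{\delta}.$$

*The upper bound holds for all $\delta\le1$.*

Passing from single patches to pairs already changes the dependence on accuracy from $\log(1/\delta)$ to $1/\delta$. The theorem also shows that, in the worst case, no head improves on the pooling of Algorithm 1 by more than a constant factor in bits.

Next, we connect bits to downstream tasks. Let $y_1,\dots,y_D$ be fine-grained labels, each a finite-valued function of the instance. For $X\sim P$, put

$$\operatorname{err}(e)=\frac1D\sum_{j=1}^D\min_f\Pr\big[f(e(X))\ne y_j(X)\big].$$

**Definition 4.** (Averaged Lipschitz constant) Let $L_a$ be the least $L$ such that $\operatorname{err}(e)\le L\,\Delta_a(e)$ for every feature map $e$. If there is none, $L_a=\infty$.

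The condition of Zhang et al. (2024) is pointwise, but its role in their risk decomposition is to bound downstream excess risk by a multiple of pretraining risk. Definition 4 isolates this property for cross-entropy. Any rate for the excess pretraining loss gives the same rate for $\operatorname{err}$, multiplied by $L_a$.

The next two results limit this constant for small sets and for large sets, respectively.

**Corollary 5.** *Let $a,K,B\ge2$ be integers. In any $B$-bounded population with $K$ classes, suppose that $y_1(X),\dots,y_D(X)$ are independent and uniform on $[B]$. If $\mu=D/(KB^{a-1})\ge21$, then $L_a\ge\mu/200$.*

**Theorem 6.** *Consider any population, bounded or not, and any fine-grained labels for which a constant feature map has error $\operatorname{err}_0>0$. Then*

$$\sum_{a\ge1}\frac1{aL_a}\le\frac{H(W)}{\operatorname{err}_0}.$$

*Equality holds for some populations.*

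In particular, $L_a$ is never bounded, or even $O(\log a)$, as $a\to\infty$.

We prove the upper bound of Theorem 3 by analyzing Algorithm 1 in Proposition 10. For the lower bound, we bound $L_a$ in the population of the next section and apply Fano's inequality. To bound $L_a$, we give the head all but one instance for free. Two images with the same feature then lead to different posteriors, by an amount proportional to their Hamming distance (Proposition 11). Full proofs are in Appendices A and B.

## 3 Case Study

### 3.1 Pretrain with the Block of a Shared Attribute

Let $\mathcal X=[B]^D$, and let the fine-grained labels be the attributes $y_j(x)=x[j]$. A slide is a uniformly random pair $(j,v)\in[D]\times[B]$. Its instances have $x[j]=v$ and are otherwise uniform. Then $P$ is uniform and the population is $B$-bounded.

Let $K$ be even and divide $D$. Split $[D]$ into equal blocks $J_1,\dots,J_K$, and let $W$ be the index of the block containing $j$. A single instance is independent of $W$, so a constant feature map is optimal for FSP-Patch.

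**Theorem 7.** *In this population, let $a\ge2$ and $\mu=D/(KB^{a-1})$. Then*

$$\frac\mu2\le L_a\le256\,\frac{(1+\mu)^2}{\mu}.$$

*If $K=2$ and $\mu\le1$, then also $L_a\ge1/(2\mu\ln(6/\mu))$.*

Write $a^*=1+\log_B(D/K)$. For $2\le a\le a^*$ we get $L_a=\Theta(B^{a^*-a})$, which matches Corollary 5. For binary labels and $a\ge a^*$, we get $L_a=B^{a-a^*}$ up to a logarithmic factor.

For example, take $K=B=2$ and $D=2^a$. Then every feature map satisfies $\operatorname{err}(e)\le1024\,\Delta_a(e)$. One binary pretraining task controls the average error of $2^a$ independent downstream tasks.

### 3.2 Input Set Size

We now measure how much can be lost away from $a^*$, and whether another label would help. Keep the same slides with $B=2$ and attribute values $\pm1$, but allow any labeling $W=w(j,v)\in[K]$. Let

$$\nu_D=\max_c\frac1D\,\big|\{j:w(j,1)=w(j,-1)=c\}\big|,\qquad \mathcal E_D=\sup\{\operatorname{err}(e):\Delta_a(e)\le\delta\}.$$

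The block label has $\nu_D=1/K$, and the binary label $w(j,v)=v$ has $\nu_D=0$.

**Theorem 8.** *Fix $K$ and $\delta>0$. Let $D\to\infty$ with $\nu_D\to\nu$ and $a/\log_2D\to\alpha\in(0,\infty)$. If $\alpha<1$, then $\mathcal E_D\to1/2$. If $\alpha>1$, then*

$$\frac12-\frac{1-\nu}{2\alpha}-o(1)\;\le\;\mathcal E_D\;\le\;\frac12-\frac{1-\nu}{2\alpha}+\frac\delta\alpha+o(1).$$

For $w(j,v)=v$ and small $\delta$, the guaranteed error is at chance level below $\log_2D$, is nearly zero just above it, and then returns toward chance. At twice the critical size it is about $1/4$, and no labeling with a fixed number of classes guarantees less. Large sets let the head succeed even when the feature map ignores most patches.

### 3.3 Pretrain with Anomaly Position

Zhang et al. (2024) also pretrain by locating the one image in a set that lacks a shared attribute. This label belongs to the set and not to the slide, so Theorem 6 does not apply. To model it with $B=2$, draw $(j,v)$ and a position $W\in[a]$ uniformly. Sample instance $W$ from $P_{(j,-v)}$ and the others from $P_{(j,v)}$.

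**Proposition 9.** *If some head finds $W$ from the features of $e$ with probability $1-\varepsilon$, then $\operatorname{err}(e)\le(\varepsilon+1/a)/2$.*

This guarantee does not weaken as the sets grow.

## 4 Related Work

**Weakly supervised learning** Robinson et al. (2020) introduced a relative Lipschitz condition for weak instance labels, and Zhang et al. (2024) extended it to sets. Both derive rates from the condition. Wang et al. (2023) and Li et al. (2024) bound instance risk by set-level risk when the set label is a function of the target labels. Our label is a property of the hidden source, and we bound how many independent targets it can control.

**Diversity in pretraining** Transfer guarantees for linear heads require at least as many tasks or classes as the representation has dimensions (Tripuraneni et al., 2020; Du et al., 2021; Zhao et al., 2023). Theorem 7 shows that, with set inputs and unrestricted heads, the number of attributes learned can exceed the number of classes by a factor $B^{a-1}$.

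**Quantization and distributed inference** The case $a=1$ of Definition 2 is the problem of quantizing a channel output while preserving mutual information (Kartowsky and Tal, 2019; Bhatt et al., 2021). To our knowledge, no matching bounds were known for $a\ge2$.

The slides of Section 3 are a noiseless version of the hide-and-seek problem of Shamir (2014). Acharya et al. (2022) show that noninteractive estimation of a one-sparse mean of constant magnitude takes $\Theta(D\log D/b)$ samples with $b$-bit messages. Our lower bounds require only that a coarse label be predicted. They apply even when it can barely be predicted, and they control downstream error linearly in the excess loss.

We borrow several standard ideas. Rejection sampling against a shared list is common in protocol compression (Harsha et al., 2010; Braverman, 2012). Theorem 6 is in the spirit of the area theorem for erasure channels (Ashikhmin et al., 2004). Proposition 13 uses a truncation familiar from channel resolvability (Han and Verdú, 1993).

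**Set-input models** Wagstaff et al. (2019) and Syed et al. (2026) bound the latent dimension needed to represent all continuous set functions. We count bits and measure average loss, so our bound does not involve the input dimension. Levien and GrandPre (2026) find phase transitions in the training dynamics of a multiple-instance model, whereas Theorem 8 concerns all near-optimal feature maps.

## 5 Conclusion and Discussion

**Summary** A label on sets of size $a\ge2$ can force a feature map to keep $\Theta(KB^{a-1}\log B/\delta)$ bits per instance, and no more. Set size can therefore substitute for class diversity at an exponential rate. Sets that are too large remove the pressure to encode every instance, so the Lipschitz constant cannot stay bounded.

**Limitation and future work** Our results concern population losses with unrestricted heads and downstream predictors. They do not say which feature map gradient descent selects, or whether a linear classifier can read the attributes. They agree qualitatively with the ablation of Zhang et al. (2024), but we ran no experiments, and $B$ may be large for real slides. We do not cover labels computed from the sampled set, such as its most frequent class, apart from Proposition 9. The constants are not optimized, and Theorem 7 leaves a logarithmic gap above the critical size for $K=2$.

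## A Bounds on the Number of Forced Bits

To prove Theorem 3, we first analyze Algorithm 1.

**Proposition 10.** *Let $B\ge2$. For some choice of landmarks, the feature map of Algorithm 1 satisfies $\Delta_a(e)\le2KB^a/N$. It uses at most $1+3(N/B)\log_2B$ bits.*

**Proof.** The input set has density $F(s)=\mathbb E\prod_{l}p_\Theta(x_l)$ with respect to $P^{\otimes a}$. Let $\pi(s)$ be the posterior of $W$ and $q$ the head's prediction. Then $\Delta_a(e)\le\mathbb E\,\mathrm{KL}(\pi(S)\|q)$. We bound the average of this quantity over the landmarks.

Fix $s$ with $F(s)>0$, and ignore overflow for now. Over the landmarks and the coins, the indices behave independently. Each is on all lists and has label $c$ with probability $F(s)\pi_c/B^a$. Hence $m=\sum_cm_c$ is $\mathrm{Bin}(N,F(s)/B^a)$, and $m_c$ given $m$ is $\mathrm{Bin}(m,\pi_c)$.

We use the inequality $\mathbb E[1/(\mathrm{Bin}(n,p)+1)]\le1/((n+1)p)$ twice. With Jensen's inequality it gives

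$$\mathbb E[\mathrm{KL}(\pi\|q)\mid m]\le\sum_{c:\pi_c>0}\pi_c\ln\mathbb E\Big[\frac{\pi_c(m+K)}{m_c+1}\,\Big|\,m\Big]\le\ln\frac{m+K}{m+1}\le\frac{K}{m+1}.$$

Averaging over $m$ gives at most $KB^a/(NF(s))$. Integrating against $F\,dP^{\otimes a}$ gives at most $KB^a/N$.

Since $\mathbb Ep_\Theta(x)=1$ for $P$-almost every $x$, each list has size $\mathrm{Bin}(N,1/B)$. By Chebyshev's inequality, it overflows with probability at most $B/N$. The uniform prediction has divergence at most $\ln K$. Overflow therefore adds at most $aB\ln K/N\le KB^a/N$, because $a\le B^{a-1}$. Some choice of landmarks is at least as good as the average.

Finally, the number of subsets of $[N]$ with at most $2N/B$ elements is at most $(\exp(1)B/2)^{2N/B}\le B^{3N/B}$. One more bit accounts for $\perp$. ∎

We turn to the population of Section 3.1. Let $X_2,\dots,X_a$ be independent and uniform on $[B]^D$. For $x\in[B]^D$, let $n_c(x)$ count the coordinates in $J_c$ on which $x,X_2,\dots,X_a$ all agree. It is binomial with mean $\mu$.

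**Proposition 11.** *Let $a\ge2$, and fix $x,x'$ that differ on a fraction $\varepsilon_c$ of block $J_c$. Write $n_c=n_c(x)$ and $n_c'=n_c(x')$, and put*

$$T=n_1n_2'-n_2n_1',\qquad R=n_1+n_2+n_1'+n_2'.$$

*Then, with $0/0=0$,*

$$\mathbb E\,\frac{4T^2}{R^3}\ge\frac{\mu^2(\varepsilon_1+\varepsilon_2)}{256(1+\mu)^2}.$$

**Proof.** The columns $\xi_j=(X_2[j],\dots,X_a[j])$ are independent. Let $I_j$ indicate that all entries of $\xi_j$ equal $x[j]$, and define $I_j'$ from $x'$ in the same way. Both have mean $B^{1-a}$. If $x[j]=x'[j]$ then $I_j=I_j'$, and otherwise $I_jI_j'=0$.

Let $\sigma=\mathbb En_c^2=\mathbb En_c'^2$. Expanding the product gives $\mathbb En_cn_c'=\sigma-\varepsilon_c\mu$. Also $\sigma\ge\max(\mu,\mu^2)\ge\mu(1+\mu)/2$. The two blocks are independent and $2\varepsilon_1\varepsilon_2\le\varepsilon_1+\varepsilon_2$, so

$$\mathbb ET^2=2\sigma^2-2(\sigma-\varepsilon_1\mu)(\sigma-\varepsilon_2\mu)\ge\mu\sigma(\varepsilon_1+\varepsilon_2)\ge\tfrac12\mu^2(1+\mu)(\varepsilon_1+\varepsilon_2).\tag{1}$$

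Let $T_j$ be the average of $T$ over $\xi_j$. Since $I_j+I_j'\le2$,

$$(I_j+I_j')T^2\le2(I_j+I_j')T_j^2+4(T-T_j)^2.$$

Here $T_j$ is independent of $I_j+I_j'$, and $\mathbb ET_j^2\le\mathbb ET^2$.

The variable $T$ is a sum of functions of two columns each. Its orthogonal decomposition $T=\sum_AT^{=A}$ (O'Donnell, 2014, Section 8.3) therefore has only terms with $|A|\le2$. Hence

$$\sum_j\mathbb E(T-T_j)^2=\sum_A|A|\,\mathbb E(T^{=A})^2\le2\,\mathbb ET^2.$$

Summing the pointwise inequality over $j\in J_1\cup J_2$ and using $\mathbb ER=4\mu$, we obtain

$$\mathbb E[RT^2]\le8(1+\mu)\,\mathbb ET^2.$$

If $\varepsilon_1+\varepsilon_2=0$, there is nothing to prove. Otherwise, apply Jensen's inequality to $R^{-3}$ under the probability measure with density $T^2/\mathbb ET^2$. This gives $\mathbb E[T^2/R^3]\ge\mathbb ET^2/(512(1+\mu)^3)$. Combining with (1) proves the claim. ∎

**Proof of Theorem 7.** Expectations in this proof are taken with $X_1,\dots,X_a$ independent and uniform. Write $n_c=n_c(X_1)$ and $n=\sum_cn_c$. Relative to this measure, the true law of $S$ on the event $W=c$ has density

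$$\frac1{DB}\sum_{j\in J_c}\sum_{v}B^a\prod_l\mathbf 1\{X_l[j]=v\}=\frac{n_c}{K\mu}.$$

Let $q$ be the true posterior of $W$ given $(Z_1,X_2,\dots,X_a)$, extended arbitrarily off its support. By data processing,

$$\Delta_a(e)\ge H(W\mid Z_1,X_2,\dots,X_a)-H_a=\frac1{K\mu}\,\mathbb E\sum_cn_c\ln\frac{n_c}{nq_c}.\tag{2}$$

Group the classes into $K/2$ pairs. By the chain rule for relative entropy, the sum in (2) is at least the sum of the weighted divergences within the pairs. For the pair $\{1,2\}$, put

$$r=n_1+n_2,\qquad u=n_1/r,\qquad t=q_1/(q_1+q_2).$$

By Pinsker's inequality, this pair contributes at least $2r(u-t)^2$.

Now draw $X_1'$ from the conditional law of $X_1$ given $Z_1$, independently of everything else given $Z_1$. Define $r',u'$ from $X_1'$. Replacing $X_1$ by $X_1'$ preserves the joint law with $(Z_1,X_2,\dots,X_a)$ and leaves $t$ unchanged. Minimizing over $t$ pointwise gives

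$$\mathbb E[2r(u-t)^2]=\mathbb E[r(u-t)^2+r'(u'-t)^2]\ge\mathbb E\Big[\frac{rr'}{r+r'}(u-u')^2\Big]\ge\mathbb E\,\frac{4T^2}{R^3}.$$

The last step uses $u-u'=T/(rr')$ and $rr'\le R^2/4$. If $rr'=0$, then $T=0$.

The pair $(X_1,X_1')$ is independent of $X_2,\dots,X_a$, so Proposition 11 applies conditionally on it. Summing over the pairs of classes in (2) yields

$$\Delta_a(e)\ge\frac{\mu}{256(1+\mu)^2}\cdot\frac1D\sum_j\Pr\big[X_1'[j]\ne X_1[j]\big]\ge\frac{\mu}{256(1+\mu)^2}\operatorname{err}(e),$$

because $X_1'[j]$ is a randomized prediction from $Z_1$. This is the upper bound on $L_a$.

A constant feature map has error $1-1/B\ge1/2$. Its excess loss is

$$I(W;S)=\frac1{K\mu}\Big(\sum_c\mathbb E\,n_c\ln\frac{n_c}\mu-\mathbb E\,n\ln\frac n{K\mu}\Big)\le\frac1{K\mu}\sum_c\frac{\operatorname{Var}n_c}{\mu}\le\frac1\mu.$$

We used $\ln z\le z-1$ for the first term and Jensen's inequality for the second. Thus $L_a\ge\mu/2$.

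For $K=2$ and $\mu\le1$, let $e$ keep only block $J_1$, so that $\operatorname{err}(e)\ge1/4$. Predicting class 1 exactly when $n_1\ge1$ errs with probability at most $\mu/2$. Fano's inequality gives $\Delta_a(e)\le(\mu/2)\ln(6/\mu)$, which proves the last claim. ∎

**Proposition 12.** *Suppose that the $y_j(X)$ are independent and uniform on $[B]$. If $e$ uses $b$ bits and $\operatorname{err}(e)\le0.11$, then $b>\frac13D\log_2B$.*

**Proof.** By independence, $b\ln2\ge\sum_jI(y_j(X);e(X))$. The binary entropy is concave, and on $[0,0.11]$ it is below half a bit. Fano's inequality therefore gives $b\ge D(0.89\log_2B-0.5)\ge0.39D\log_2B$. ∎

**Proof of the main theorem.** For the upper bound, take $N=\lceil2KB^a/\delta\rceil$ in Proposition 10. Put $M=KB^{a-1}\log_2B/\delta\ge4$. The number of bits is at most $6M+1+3(\log_2B)/B\le7M$.

For the lower bound, use the population of Section 3.1 with $K'=2\lfloor K/2\rfloor\ge2K/3$ classes, and take

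$$\mu=\lfloor10^{-4}/\delta\rfloor\ge10^{-4}/(2\delta),\qquad D=K'\mu B^{a-1}.$$

Since $\mu\ge1$, Theorem 7 shows that $\Delta_a(e)\le\delta$ implies $\operatorname{err}(e)\le1024\mu\delta<0.11$. By Proposition 12, such a map needs more than $\frac13D\log_2B\ge10^{-5}M$ bits. ∎

**Proof of Corollary 5.** The upper bound of Theorem 3 with $\delta=21/\mu$ gives a map with $\Delta_a(e)\le21/\mu$ that uses $\frac13D\log_2B$ bits. By Proposition 12, its error exceeds $0.11$. Hence $L_a\ge0.11\mu/21\ge\mu/200$. ∎

## B Dependence on the Input Set Size

**Proof of Theorem 6.** Let $e_t$ output $\perp$ with probability $t$ and the instance itself otherwise. Then $\operatorname{err}(e_t)=t\operatorname{err}_0$. With $H_0=H(W)$,

$$\Delta_a(e_t)=\sum_{k=0}^a\binom akt^k(1-t)^{a-k}(H_{a-k}-H_a)=ta(H_{a-1}-H_a)+O(t^2).\tag{3}$$

Letting $t\to0$ gives $\operatorname{err}_0/(aL_a)\le H_{a-1}-H_a$. The right side telescopes to at most $H(W)$.

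For equality, let $\Theta=W$ be a fair bit. Let each instance be a bit that equals $W$ with probability $3/4$, and let $y_1(x)=x$. Then $\operatorname{err}_0=1/2$ and $H_a\to0$.

If $\operatorname{err}(e)=t/2$, the laws of $e(0)$ and $e(1)$ have a common part of mass $t$. So $e$ can be simulated from $e_t$, and $\Delta_a(e)\ge\Delta_a(e_t)$. The increments

$$H_{k-1}-H_k=H(X_k\mid X_1,\dots,X_{k-1})-H(X_1\mid W)$$

are nonincreasing by exchangeability. Hence $H_{a-k}-H_a\ge k(H_{a-1}-H_a)$, and the sum in (3) is at least $ta(H_{a-1}-H_a)$. It follows that $\operatorname{err}_0/(aL_a)=H_{a-1}-H_a$ for every $a$. ∎

For the remaining proofs, let $X$ be uniform on $\{\pm1\}^D$ and let $Z=e(X)$ have law $Q$. Put

$$s_j(Z)=\mathbb E[X[j]\mid Z],\qquad\tau_j=\mathbb E|s_j|.$$

Then $\operatorname{err}(e)=\frac12-\frac1{2D}\sum_j\tau_j$. Under slide $(j,v)$, the features of a set have density $F_{j,v}=\prod_l(1+vs_j(Z_l))$ with respect to $Q^{\otimes a}$. We first show that a mixture of slides with poorly preserved attributes is close to this background law.

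**Proposition 13.** *Fix $\gamma\in(0,1)$ and let $a=O(\log D)$. Let $U$ be any set of slides $(j,v)$ with $a\tau_j\le(1-\gamma)\log_2D$. Then, uniformly in $e$ and $U$,*

$$\mathbb E_{Q^{\otimes a}}\Big|\sum_{(j,v)\in U}(F_{j,v}-1)\Big|=o(D).$$

**Proof.** By the triangle inequality and symmetry, we may assume that $v=1$ throughout $U$. Write $F_j=F_{j,1}$.

For $s\in[-1,1]$ we have

$$(1+s)\ln(1+s)\le2\ln2\cdot\max(s,0),\qquad(1+s)\ln^2(1+s)\le1.$$

Since $\mathbb Es_j=0$, we have $\mathbb E\max(s_j,0)=\tau_j/2$. Under slide $(j,1)$, the variable $\ln F_j$ therefore has mean at most $(1-\gamma)\ln D$ and variance at most $a$. Put $\widetilde F_j=F_j\mathbf 1\{F_j\le D^{1-\gamma/2}\}$. Chebyshev's inequality gives

$$\mathbb E(F_j-\widetilde F_j)\le\zeta:=\frac{4a}{\gamma^2\ln^2D}=o(1).$$

Let $G_{jk}=\mathbb E[s_js_k]=\mathbb E[s_j(Z)X[k]]$. The coordinates $X[k]$ are orthonormal, so Bessel's inequality gives $\sum_kG_{jk}^2\le1$. Consequently $\sum_{j,k}|G_{jk}|\le D^{3/2}$, and at most $a^2D$ ordered pairs have $|G_{jk}|>1/a$.

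For those pairs, $\mathbb E\widetilde F_j\widetilde F_k\le D^{1-\gamma/2}$. For all others, $\mathbb E\widetilde F_j\widetilde F_k\le(1+G_{jk})^a\le1+2a|G_{jk}|$. Expanding the square,

$$\mathbb E\Big(\sum_{(j,1)\in U}(\widetilde F_j-1)\Big)^2\le a^2D^{2-\gamma/2}+2aD^{3/2}+2\zeta D^2=o(D^2).$$

Taking square roots and adding the truncation error $\zeta D$ proves the claim. ∎

**Proof of Theorem 8.** First let $\alpha<1$, and take $e$ to be the identity. For small $\gamma$ and large $D$, every slide satisfies the hypothesis of Proposition 13. Applying it to each class shows that the law of $(W,S)$ is within $o(1)$ of a product law in total variation. Since $K$ is fixed, $I(W;S)\to0$. A constant map therefore has excess loss at most $\delta$ for large $D$, and its error is $1/2$.

Now let $\alpha>1$. For the lower bound, fix $\beta\in(1/\alpha,1)$ and a class $c$ attaining $\nu_D$. Let $e$ delete the $\nu_DD$ attributes whose two slides both have label $c$. It outputs the remaining vector with probability $\beta$, and $\perp$ otherwise. Its error is $\frac12-\frac12\beta(1-\nu_D)$.

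For some $\gamma>0$, at least $(1+\gamma)\log_2D$ instances are shown with probability $1-o(1)$. Given this, with probability at least $1-2D^{-\gamma}$ they agree on no coordinate other than the slide's own. The head then either sees $(j,v)$, or sees no constant coordinate and correctly predicts $c$. By Fano's inequality, $H(W\mid Z_1,\dots,Z_a)\to0$. Hence $\Delta_a(e)\to0$ and $H_a\to0$. Letting $\beta\downarrow1/\alpha$ proves the lower bound.

For the upper bound, let $\Delta_a(e)\le\delta$. Fix $\gamma\in(0,1)$ and put $J=\{j:a\tau_j\le(1-\gamma)\log_2D\}$. Let $U_c$ be the set of slides with label $c$ and attribute in $J$. Then $|U_c|\le|J|+\nu_DD$. By Proposition 13, any classifier $g$ on the features satisfies

$$\Pr[g=W,\ j\in J]\le\frac1{2D}\sum_c|U_c|\,Q^{\otimes a}(g=c)+o(1)\le\frac{|J|+\nu_DD}{2D}+o(1).$$

Since $\Pr[j\in J]=|J|/D$, its error is at least $\frac12(|J|/D-\nu_D)-o(1)$.

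On the other hand, $1-\max_c\pi_c\le H(\pi)$ for every distribution $\pi$, so the best classifier has error at most $\delta+H_a=\delta+o(1)$. Thus $|J|/D\le\nu+2\delta+o(1)$, and

$$\frac1D\sum_j\tau_j\ge\frac{(1-\gamma)(1-\nu-2\delta)}{\alpha}-o(1)$$

uniformly in $e$. Letting $\gamma\downarrow0$ completes the proof. ∎

**Proof of Proposition 9.** Given $(j,v)$, an ordinary feature and the anomalous feature have densities $1+vs_j$ and $1-vs_j$ with respect to $Q$. Their total variation distance is $\tau_j$. Replacing the anomalous feature by an ordinary one changes the success probability by at most $\tau_j$ and makes the features independent of $W$. Hence

$$1-\varepsilon\le\frac1a+\frac1D\sum_j\tau_j=\frac1a+1-2\operatorname{err}(e).\qquad∎$$
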